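\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\kmin}[1]{#1^{th}\textrm{-min}}

\title{Reinforced Belief Propagation for Weighted $\bb$-Matchings on Arbitrary Graphs: Solving the Linear Program with Logarithmic Dependence on the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Min-sum belief propagation finds the minimum weight perfect $\bb$-matching when the linear programming relaxation has no fractional solution, but its convergence time can grow linearly with the weights. We show that a deterministic synchronous variant, with reinforcement and restarts, solves the relaxation exactly whenever it is feasible. On $n$ vertices, with integer weights of absolute value at most $W$, it needs $O(B\log^2 n\,\log(nW))$ iterations, where $B=\sum_i b_i$. For bounded $\bb$ this is optimal up to the logarithmic factors. A randomized variant replaces $B$ by $n^{3/2}$, up to logarithmic factors, for every $\bb$.
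\end{abstract}

At zero temperature, the replica symmetric cavity equations become the min-sum form of belief propagation (BP). Matching was one of the first optimization problems treated by these equations \cite{MeP86}, and it is one of the few for which BP is provably exact on graphs with many short cycles. This exactness has two weaknesses. It can be destroyed by a tie between two solutions, and when there is nearly a tie, BP may need a number of iterations that is exponential in the length of the input.

In this paper we remove both weaknesses by adding \emph{reinforcement} to the BP equations for weighted $\bb$-matchings.

Let $G=(V,E)$ be a graph on $n$ vertices with edge weights $w_{ij}$ and vertex capacities $b_i$, and let $N(i)$ be the set of neighbors of $i$. The standard algorithm, Sync-BP, starts from $m_{i\to j}(0)=w_{ij}$ and iterates
\begin{equation}\label{eq:bp}
m_{i\to j}(t)=w_{ij}-\kmin{b_i}_{\ell\in N(i)\setminus\{j\}}\big[m_{\ell\to i}(t-1)\big],
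\end{equation}
where $\kmin{k}$ is the $k$th smallest entry of a list. Vertex $i$ selects the $b_i$ edges with the smallest incoming messages. Bayati, Borgs, Chayes and Zecchina \cite[Theorem 1]{BBCZ08} proved that, if the linear programming (LP) relaxation has no fractional solution, the selected edges form the optimal perfect $\bb$-matching after $\lceil 2nL/\epsilon\rceil$ iterations. Here $L$ is the largest absolute value of a vertex variable in a dual optimum, and $\epsilon$ is the smallest nonzero absolute value of a reduced weight.

Our algorithm keeps the recursion \eqref{eq:bp} and makes three changes. First, a selected edge receives a small permanent discount and a larger discount that lasts only while it stays selected. Second, in every other iteration the minimum in \eqref{eq:bp} is capped by a number stored at the vertex. Third, at fixed times the messages are restarted, with updated caps and with discounts half as large. We prove that this algorithm solves every feasible instance of the LP in $O(B\log^2 n\,\log(2+n\Gamma/\epsilon))$ iterations, where $B=\sum_i b_i$ and the starting scale $\Gamma$ is any positive upper bound on $L$ or on the absolute values of the weights.

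The exactness of \eqref{eq:bp} was first shown for bipartite graphs \cite{BSS08,HuJ07}. Its relation to the LP on general graphs was found in \cite{BBCZ08,SMW11} and extended to other programs in \cite{GSW12,EvH,PaS}. The linear dependence on the weights is known to be tight \cite{Hol18}, and smoothed bounds are given in \cite{BCMR}. Fractional optima can be computed by running BP with perturbed weights on the double cover \cite{BBCZ11} or on duplicated edges \cite{PaS}, and a sequence of BP runs can handle blossoms \cite{APCS15}. For exact solutions, the worst-case bounds in this line of work depend polynomially on the ratio between the weights and an optimality gap. The approximation schemes of \cite{GSW12,BBCZ11} depend polynomially on the inverse accuracy.

Several of our ingredients are borrowed. Reinforcement was introduced as a heuristic in \cite{CFMZ05,BrZ06}, with rules different from ours. The double cover and the capped form of \eqref{eq:bp} appear in \cite{BBCZ11}. The temporary discount plays the role of the bid increment in the auction algorithm \cite{Ber88}, whose kinship with min-sum was observed in \cite{BSS08}. The restarts are cost scaling with approximate complementary slackness \cite{BeE88,GaT89,GoT90}. The principle that many unmatched vertices force short augmenting paths comes from \cite{HoK73,GaT89}, and the benefit of updating all prices was shown in \cite{GoK97}. Fast distributed algorithms of other kinds also exist. Unweighted matching takes a nearly linear number of rounds \cite{AKO18,IKY}, and an interior point method solves minimum cost flow with polynomially bounded data in $n^{1/2+o(1)}(\sqrt n+D)$ rounds on a network of diameter $D$ \cite{Vos23}. Our subject is the min-sum recursion, and we claim no record among all distributed algorithms.

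Our contributions are the following.
\begin{enumerate}
\item \emph{Logarithmic dependence on the weights.} The quantity $nL/\epsilon$ of \cite{BBCZ08} enters our bound only through its logarithm (take $\Gamma=L$). For bounded $\bb$ and polynomially bounded integer weights we need $O(n\log^3 n)$ iterations. Any message-passing algorithm needs $\Omega(n)$, and Sync-BP can need $\Omega(nW)$ for weights of size $W$, so some change to \eqref{eq:bp} is necessary.

\item \emph{No uniqueness or integrality assumption.} The output is an optimal half-integral solution of any feasible instance of the LP. On bipartite graphs we obtain an optimal perfect $\bb$-matching even when there are ties.

\item \emph{An analysis without computation trees.} Under reinforcement, the rate at which a message changes acts as a distance label. This is the main new idea, and it lets us treat the reinforced equations with no search for augmenting paths and no coordination beyond a fixed schedule.
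\end{enumerate}

Throughout, $G$ is simple, $w_{ij}\in\mathbb R$ and $W=\max|w_{ij}|$. A \emph{perfect $\bb$-matching} is a subgraph in which every vertex $i$ has degree $b_i$. An \emph{iteration} is one exchange of messages along all edges.

\medskip\noindent{\bf Linear Programming Relaxation.}
The relaxation and its dual are
\begin{equation}\label{eq:lp}
\begin{array}{ll|ll}
\min & \sum_{\{i,j\}\in E}w_{ij}x_{ij} & \max & \sum_i b_iy_i-\sum_{\{i,j\}\in E}\lambda_{ij}\\[2pt]
\textrm{s.t.} & \sum_{j\in N(i)}x_{ij}=b_i\quad & \textrm{s.t.} & w_{ij}+\lambda_{ij}\ge y_i+y_j\\[2pt]
 & 0\le x_{ij}\le 1 & & \lambda_{ij}\ge0 .
\end{array}
\end{equation}
We assume that the primal is feasible and write $\OPT$ for its value. It has \emph{no fractional solution} if all its optima are integral. In that case the optimum is a unique perfect $\bb$-matching $M^*$. If $b_i\in\{0,\deg(i)\}$, all variables at $i$ are forced. After repeatedly eliminating such vertices we may assume $1\le b_i<\deg(i)$ for all $i$, so that $3\le n\le B<n^2$.

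Replace each edge $\{i,j\}$ by two \emph{arcs} $(i,j)$ and $(j,i)$ of weight $w_{ij}$. The arc $(i,j)$ is the edge $i^-j^+$ of the bipartite double cover of $G$. A set $X$ of arcs is \emph{perfect} if each vertex $i$ has $b_i$ outgoing and $b_i$ incoming arcs in $X$. Then $|X|=B$, and
\begin{equation}\label{eq:fold}
x_{ij}(X)=\tfrac12\,\big|X\cap\{(i,j),(j,i)\}\big|
\end{equation}
is feasible for \eqref{eq:lp} and has cost $w(X)/2$. Conversely, a feasible $x$ lifts to a fractional perfect set of twice its cost. Since bipartite $\bb$-matching polytopes are integral, there is a perfect set $X^*$ with $w(X^*)=2\,\OPT$.

\medskip\noindent{\bf Approximate Complementary Slackness Conditions.}
Fix any dual optimum $(y^*,\lambda^*)$. Let $L=\max_i|y_i^*|$, and let $\epsilon$ be the smallest nonzero value of $|w_{ij}-y_i^*-y_j^*|$, with $\epsilon=\infty$ if there is none. Complementary slackness for $x(X^*)$ gives
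\begin{equation}\label{eq:cs}
w_{ij}\le y_i^*+y_j^*\ \textrm{ for }(i,j)\in X^*,\qquad w_{ij}\ge y_i^*+y_j^*\ \textrm{ for }(i,j)\notin X^*.
\end{equation}
For $\sigma>0$, we call $z\in\mathbb R^V$ a \emph{$\sigma$-certificate} for a perfect set $X$ if some $a\in\mathbb R^V$ satisfies
\begin{equation}\label{eq:cert}
w_{ij}-a_i-z_j\le\sigma\ \textrm{ for }(i,j)\in X,\qquad w_{ij}-a_i-z_j\ge0\ \textrm{ for }(i,j)\notin X.
\end{equation}
The following facts are standard in cost scaling.

\begin{lemma}\label{lem:cert}
(a) If $\Gamma>0$ and $\Gamma\ge\min\{L,W\}$, then $z=0$ is a $4\Gamma$-certificate for $X^*$.

(b) If $X$ has a $\sigma$-certificate, then $x(X)$ costs at most $\OPT+B\sigma/2$. It is optimal if $n\sigma<\epsilon$, or if the weights are integers and $n\sigma<1$.
\end{lemma}

\begin{proof}
(a) If $\Gamma\ge W$, take $a_i=-W$. If $\Gamma\ge L$, take $a_i=-2L$ and use \eqref{eq:cs}.

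(b) In the double cover, $X\triangle X^*$ splits into edge-disjoint simple cycles that alternate between $X$ and $X^*$. For such a cycle $C$, put $\Delta_C=w(C\cap X)-w(C\cap X^*)$. This number is unchanged if we subtract from each $w_{ij}$ a function of $i$ plus a function of $j$. Subtracting $a_i+z_j$ shows $\Delta_C\le\sigma|C\cap X|\le n\sigma$, and summing over $C$ gives the cost bound. Subtracting $y_i^*+y_j^*$ shows $\Delta_C=\sum_{(i,j)\in C}|w_{ij}-y_i^*-y_j^*|$, which is zero or at least $\epsilon$. For integer weights, $\Delta_C$ is an integer. Either hypothesis therefore gives $\Delta_C\le0$ for every $C$.
\end{proof}

\medskip\noindent{\bf Algorithm and Main Result.}
A \emph{round} consists of two iterations. In the first, the tail of each arc $(i,j)$ sends a message $m_{i\to j}$. In the second, the head sends a \emph{reply} $\hat m_{j\to i}$, together with a bit saying whether it has accepted the arc. Each arc has its own current weight $w_{ij}(r)$, which may differ from $w_{ji}(r)$. Ties are broken by a fixed order of the neighbors. The only global data are $B$ and a scale $\Gamma>0$. Put
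\[
F=\lfloor\log_2B\rfloor+1,\qquad T=144\,F\,2^F,\qquad R=FT .
\]

\hrule\vspace{2mm}
\noindent{\bf Algorithm Reinf-BP.}
\vspace{2mm}\hrule
\begin{itemize}
\item[(1)] Set the caps $z_j=0$. Run (2)--(5) for \emph{stages} $s=1,2,\ldots$

\item[(2)] Stage $s$ has rounds $r=1,\ldots,R$, grouped into $F$ \emph{phases} of $T$ rounds. Let $\eta=2^{1-s}\Gamma/R$, and let $\gamma_r=12F\,2^f\eta$ for the rounds of phase $f=1,\ldots,F$. Initialize $w_{ij}(1)=w_{ij}$ and $\hat m_{j\to i}(0)=w_{ij}-z_j$.

\item[(3)] In round $r$, each vertex $i$ \emph{proposes} the $b_i$ arcs $(i,j)$ with the smallest replies $\hat m_{j\to i}(r-1)$. With $P(r)$ the set of all proposals, it sends to every neighbor $j$
\begin{equation}\label{eq:fwd}
m_{i\to j}(r)=w_{ij}(r)-\gamma_r1_{(i,j)\in P(r)}-\kmin{b_i}_{\ell\in N(i)\setminus\{j\}}\big[\hat m_{\ell\to i}(r-1)\big].
\end{equation}

\item[(4)] Each vertex $j$ takes the $b_j$ arcs $(i,j)$ with the smallest messages $m_{i\to j}(r)$, and \emph{accepts} those whose message is less than $z_j$. With $A(r)$ the set of all accepted arcs, put $w_{ij}(r+1)=w_{ij}(r)-\eta1_{(i,j)\in A(r)}$. Then $j$ sends to every neighbor $i$
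\begin{equation}\label{eq:bwd}
\hat m_{j\to i}(r)=w_{ij}(r+1)-\gamma_r1_{(i,j)\in A(r)}-\min\Big\{z_j,\ \kmin{b_j}_{\ell\in N(j)\setminus\{i\}}\big[m_{\ell\to j}(r)\big]\Big\}.
\end{equation}

\item[(5)] After round $R$, output $x^{(s)}=x(A(R))$ as in \eqref{eq:fold}, and replace each $z_j$ by the minimum of $z_j$ and $\kmin{b_j}_{\ell\in N(j)}[m_{\ell\to j}(R)]$.
\end{itemize}
\hrule\vspace{3mm}

Without the discounts $\eta,\gamma_r$ and the cap $z_j$, both \eqref{eq:fwd} and \eqref{eq:bwd} are the recursion \eqref{eq:bp}.

\begin{theorem}\label{thm:main}
Assume that the LP \eqref{eq:lp} is feasible and that $\Gamma\ge\min\{L,W\}$. Each stage of Reinf-BP takes at most $576BF^2=O(B\log^2n)$ iterations, and $x^{(s)}$ is a feasible half-integral solution of cost at most $\OPT+2^{1-s}B\Gamma$. It is optimal whenever
\begin{equation}\label{eq:exact}
2^s>4n\Gamma/\epsilon,\qquad\textrm{or the weights are integers and }\ 2^s>4n\Gamma .
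\end{equation}
For every such $s$, if the LP has no fractional solution, then $x^{(s)}$ is $M^*$. If $G$ is bipartite, then the arcs of $A(R)$ leaving either side form a minimum weight perfect $\bb$-matching.
\end{theorem}

The choice $\Gamma=W$ requires no knowledge of the dual and gives the bound in the abstract. The constants are not optimized, and when $L/\epsilon$ is small the bound of \cite{BBCZ08} is the better one. The theorem concerns synchronous updates. On a non-bipartite graph with fractional optima it solves the LP, not the integer problem.

The next example, in the spirit of \cite{Hol18}, shows that \eqref{eq:bp} has to be changed and that a factor $n$ is unavoidable.

\begin{proposition}\label{prop:lower}
Let $n=4h+2\ge6$ and let $W\ge2$ be an integer. Consider the $n$-cycle with $\bb\equiv1$ and weights in $\{0,\ldots,W\}$ for which the LP has no fractional solution. On some such instance Sync-BP is wrong at time $(W-2)n/2$. Any algorithm that passes messages along edges and is correct on all such instances needs at least $h$ iterations.
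\end{proposition}

\begin{proof}
Let $e_c=\{c,c+1\}$, with indices modulo $n$. Give $e_0$ weight $W$, give $e_{n/2}$ weight $W-1$, and give all other edges weight $0$. The odd edges form the unique LP optimum. By \eqref{eq:bp}, the message reaching vertex $v$ at time $t$ along its even edge, minus the one along its odd edge, equals $\sum_{c=v-1-t}^{v+t}(-1)^cw(e_c)$. For $t=(W-2)n/2$, this sum has two initial terms followed by $W-2$ full turns, each contributing $1$. If $v-1-t\equiv n/2$, the total is $-(W-1)+(W-2)<0$, so $v$ selects its even edge.

Exchanging the two nonzero weights makes the even edges optimal. Vertex $h+1$ is at distance $h$ from both altered edges, so it cannot distinguish the two instances in fewer than $h$ iterations.
\end{proof}

We first derive monotonicity properties of the messages within a stage. Next we show that, while the number of accepted arcs stands still, new proposals reach only vertices whose messages are changing quickly. A potential function then shows that this cannot last long.

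\medskip\noindent{\bf Analysis of the Reinforced BP via Thresholds.}
Fix a stage, and put $A(0)=\emptyset$. For use in Theorem \ref{thm:delay}, we prove the next two lemmas in a slightly more general setting. The sequence $\gamma_r$ may be any positive nondecreasing sequence. In step (3), including \eqref{eq:fwd}, $b_i$ may be replaced by any integer \emph{demand} $d_i(r)\le b_i$ that is at least the number of arcs of $A(r-1)$ leaving $i$; the $\kmin{0}$ is $-\infty$. In Reinf-BP, $d_i(r)=b_i$.

Define the thresholds
\[
q_i(r)=\kmin{(d_i(r)+1)}_{\ell\in N(i)}\big[\hat m_{\ell\to i}(r-1)\big],\qquad
y_j(r)=\min\Big\{z_j,\ \kmin{b_j}_{\ell\in N(j)}\big[m_{\ell\to j}(r)\big]\Big\},
\]
with $y_j(0)=z_j$, and their \emph{speeds}
\[
u_i(r)=q_i(r)-q_i(r-1)\quad(r\ge2),\qquad v_j(r)=y_j(r-1)-y_j(r)\quad(r\ge1).
\]
The update rules give directly
\begin{equation}\label{eq:direct}
\begin{array}{lll}
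(i,j)\in P(r): & m_{i\to j}(r)=w_{ij}(r)-\gamma_r-q_i(r), &\\
(i,j)\notin P(r): & m_{i\to j}(r)\ge w_{ij}(r)-q_i(r), &\\
(i,j)\in A(r): & m_{i\to j}(r)\le y_j(r), & \hat m_{j\to i}(r)\le w_{ij}(r+1)-\gamma_r-y_j(r),\\
(i,j)\notin A(r): & m_{i\to j}(r)\ge y_j(r), & \hat m_{j\to i}(r)=w_{ij}(r+1)-y_j(r).
\end{array}
\end{equation}
The last equality also holds for $r=0$. Call $j$ \emph{open} after round $r$ if fewer than $b_j$ arcs of $A(r)$ enter it. In that case $y_j(r)=z_j$. Otherwise $y_j(r)$ is the largest message that $j$ accepted. A proposal in $P(r)$ is \emph{old} if it lies in $A(r-1)$, and \emph{new} otherwise. It is \emph{rejected} if it is not in $A(r)$.

\begin{lemma}\label{lem:basic}
The following hold in every round $r\ge1$.
\begin{itemize}
\item[(a)] $A(r-1)\cup A(r)\subseteq P(r)$. A vertex $j$ accepts $b_j$ proposals if it receives at least $b_j$, and accepts all of them otherwise. All speeds are nonnegative.
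\item[(b)] $q_i(r)=\min_{j:(i,j)\notin P(r)}\big(w_{ij}(r)-y_j(r-1)\big)$, and $w_{ij}(r)-y_j(r-1)\le q_i(r)$ for every new proposal $(i,j)$.
\item[(c)] For a proposal $(i,j)$, the difference $y_j(r-1)-m_{i\to j}(r)$ is at least $\gamma_r$ if it is new, and at least $\eta+u_i(r)$ if it is old.
\item[(d)] For $(i,j)\notin A(r)$, the difference $w_{ij}(r+1)-y_j(r)-q_i(r)$ is at least $\gamma_r$ if $(i,j)\in P(r)$, and at least $v_j(r)$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $r$. Suppose first that $r\ge2$. An arc $(i,j)\in A(r-1)$ lies in $P(r-1)$, so by \eqref{eq:direct} its reply is at most
\[
w_{ij}(r-1)-\eta-\gamma_{r-1}-m_{i\to j}(r-1)=q_i(r-1)-\eta .
\]
By (d) for round $r-1$, every other reply to $i$ is at least $q_i(r-1)$. The lower bound on $d_i(r)$ now gives $A(r-1)\subseteq P(r)$ and $u_i(r)\ge0$. For $r=1$ the inclusion is trivial.

Thus arcs outside $P(r)$, like new proposals, lie outside $A(r-1)$ and carry the reply $w_{ij}(r)-y_j(r-1)$. This proves (b), and (c) for new proposals follows from (b) and \eqref{eq:direct}. An old proposal satisfies
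\begin{equation}\label{eq:old}
m_{i\to j}(r)=m_{i\to j}(r-1)-\eta-(\gamma_r-\gamma_{r-1})-u_i(r),
\end{equation}
and $m_{i\to j}(r-1)\le y_j(r-1)$, which completes (c).

By (c), every proposal to $j$ carries a message less than $y_j(r-1)\le z_j$. By (b) and \eqref{eq:direct}, every other message to $j$ is at least $y_j(r-1)$. So if $j$ receives at least $b_j$ proposals, it accepts $b_j$ of them and $y_j(r)<y_j(r-1)$. If it receives fewer, then it was open after round $r-1$. Hence $y_j(r-1)=z_j$, it accepts exactly its proposals, and $y_j(r)=z_j$. This completes (a).

Finally, an arc outside $A(r)$ has $w_{ij}(r+1)=w_{ij}(r)$. If it was proposed, (d) follows from $m_{i\to j}(r)\ge y_j(r)$. If not, (d) follows from (b).
\end{proof}

Let $k(r)=B-|A(r)|$. By (a), the number of arcs accepted by a given vertex never decreases. So $k(r)$ is nonincreasing, it drops whenever an open vertex receives a new proposal, and $A(r)$ is perfect if $k(r)=0$. Since $w_{ij}-R\eta\le w_{ij}(r)\le w_{ij}$, part (d) and \eqref{eq:direct} also give
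\begin{equation}\label{eq:slack}
w_{ij}-q_i(r)-y_j(r)\le\gamma_r+R\eta\ \textrm{ on }A(r),\qquad w_{ij}-q_i(r)-y_j(r)\ge0\ \textrm{ off }A(r).
\end{equation}

The next lemma is the key to the analysis. By (c), a speed grows by at least $\eta$ each time it is passed along an old proposal. A slow vertex should therefore be few steps away from an open vertex, and a new proposal to it should soon make $k$ drop.

\medskip\noindent{\bf Definition.}
For an integer $p\ge0$, round $r$ is \emph{$p$-quiet} if the rounds $r-p,\ldots,r+p$ lie in $\{1,\ldots,R\}$ and, over these rounds, $k$ is constant, $\gamma$ is constant and at least $p\eta$, and no demand decreases.

\begin{lemma}\label{lem:quiet}
Let round $r$ be $p$-quiet.
\begin{itemize}
\item[(i)] If $v_j(r)<p\eta$, then $j$ receives no new proposal in round $r+1$, and $v_j(r+1)<p\eta$.
\item[(ii)] Every proposal $(i,j)$ rejected in round $r$ has $y_j(r-1)-m_{i\to j}(r)\ge p\eta$.
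\end{itemize}
\end{lemma}

\begin{proof}
The letters (a)--(d) refer to Lemma \ref{lem:basic}. We use induction on $p$. For $p=0$, (i) is vacuous and (ii) follows from (c). Let $p\ge1$ and $\theta=(p-1)\eta$, and write $\gamma$ for $\gamma_r$, so that $\gamma>\theta$. The rounds $r-1$, $r$ and $r+1$ are $(p-1)$-quiet.

\smallskip
\emph{Claim. Let $t\in\{r,r+1\}$ and $u_i(t)<\theta$. Then $u_i(t+1)<\theta$, and no proposal of $i$ is rejected in round $t$.}
\smallskip

The hypothesis forces $p\ge2$, so $t+1\le r+p$. Let $(i,j')\notin P(t)$ attain the minimum for $q_i(t)$ in (b). This arc is in neither $A(t-1)$ nor $A(t)$. By (d) for round $t-1$, we have $u_i(t)\ge\min\{\gamma,v_{j'}(t-1)\}$, and so $v_{j'}(t-1)<\theta$. The induction hypothesis at $t-1$ gives $v_{j'}(t)<\theta$. The induction hypothesis at $t$ then gives $(i,j')\notin P(t+1)$. Hence, by (b),
\[
q_i(t+1)\le w_{ij'}(t+1)-y_{j'}(t)=q_i(t)+v_{j'}(t)<q_i(t)+\theta .
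\]
Suppose a proposal of $i$ were rejected in round $t$. Since its demand does not decrease, $i$ would make a new proposal $(i,j'')$ in round $t+1$. By (d) and (b),
\[
\min\{\gamma,v_{j''}(t)\}\le w_{ij''}(t+1)-y_{j''}(t)-q_i(t)\le u_i(t+1)<\theta .
\]
So $v_{j''}(t)<\theta$, which contradicts the induction hypothesis at $t$. This proves the claim.

The claim and (c) show that, for $t\in\{r,r+1\}$,
\begin{equation}\label{eq:rej}
y_j(t-1)-m_{i\to j}(t)\ge\min\{\gamma,\eta+\theta\}=p\eta\qquad\textrm{if $(i,j)$ is rejected in round $t$.}
\end{equation}
The case $t=r$ is (ii).

For (i), let $v_j(r)<p\eta$. If $j$ is open after round $r$, it receives no new proposal because $k(r+1)=k(r)$. It then stays open and $v_j(r+1)=0$. Otherwise choose $(i,j)\in A(r)$ with $m_{i\to j}(r)=y_j(r)$. By (c), this proposal is old and $u_i(r)<\theta$. By the claim $u_i(r+1)<\theta$, so \eqref{eq:old} gives
\[
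m_{i\to j}(r+1)>y_j(r)-p\eta .
\]
If $j$ received a new proposal in round $r+1$, it would have more than $b_j$ proposals. It would then reject one whose message is at least $m_{i\to j}(r+1)$, contrary to \eqref{eq:rej}. So it receives none, it accepts $(i,j)$ again, and $y_j(r+1)\ge m_{i\to j}(r+1)>y_j(r)-p\eta$.
\end{proof}

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}.}
We return to the parameters of Reinf-BP. The theorem rests on the following statement, which says that each stage halves the error of the certificate.

\begin{lemma}\label{lem:stage}
Suppose the caps $z$ of a stage are a $4R\eta$-certificate for some perfect set $X$. Then $A(R)$ is perfect, and $y(R)$ is a $2R\eta$-certificate for it.
\end{lemma}

In stage $s$ we have $R\eta=2^{1-s}\Gamma$, and the caps of the next stage are $y(R)$. By Lemma \ref{lem:cert}(a), Lemma \ref{lem:stage} and induction, stage $s$ ends with a perfect set that has a $2^{2-s}\Gamma$-certificate. Lemma \ref{lem:cert}(b) gives the cost bound, and optimality under \eqref{eq:exact}. A stage takes $2R=288F^22^F\le576BF^2$ iterations. If the LP has no fractional solution, its only optimum is $M^*$. If $G$ is bipartite, the arcs of $A(R)$ leaving the two sides form two perfect $\bb$-matchings. Their weights are at least $\OPT$ and sum to $2\,\OPT$, so both are optimal.

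It remains to prove Lemma \ref{lem:stage}. We compare the proposals with $X$ through a potential that is confined to a short interval. If a phase failed to halve the bound on $k$, most of its rounds would be quiet, and the potential would rise by more than the length of that interval.

\begin{proof}[Proof of Lemma \ref{lem:stage}]
Define
\[
\Psi(r)=\sum_{(i,j)\in P(r)}\big(w_{ij}(r)-y_j(r-1)\big)-\sum_{(i,j)\in X}\big(w_{ij}(r)-y_j(r-1)\big).
\]
We use the following estimates, which are proved afterwards.

\begin{lemma}\label{lem:pot}
For $1\le r\le R$ we have $-5BR\eta\le\Psi(r)\le B\gamma_r$. For $r<R$,
\[
\Psi(r+1)-\Psi(r)\ge-\gamma_rk(r)-B\eta .
\]
If moreover $\gamma_r=p\eta$ and round $r$ is $p$-quiet, then $\Psi(r+1)-\Psi(r)\ge\gamma_rk(r)-B\eta$.
\end{lemma}

We show by induction that $k<2^{F-f}$ at the end of phase $f$. For $f=0$ this says $B<2^F$. Suppose it first fails in phase $f$, and put $\kappa=2^{F-f}$ and $p=12F2^f$. Throughout this phase $\gamma_r=p\eta$ and $\kappa\le k(r)<2\kappa$. Also $p\kappa=12F2^F=T/12$.

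The phase splits into at most $\kappa$ intervals on which $k$ is constant. Discard the first $p$ and the last $p$ rounds of each interval. At most $2p\kappa$ rounds are discarded, including the last round of the phase, and all the others are $p$-quiet. By Lemma \ref{lem:pot}, from the first round of the phase to the last, $\Psi$ rises by at least
\[
(T-2p\kappa)\,p\eta\,\kappa-2p\kappa\cdot p\eta\cdot2\kappa-BT\eta
=\big((T-6p\kappa)\,p\kappa-BT\big)\eta>(6F-1)BT\eta .
\]
By the same lemma it rises by at most $Bp\eta+5BR\eta\le(5F+\tfrac1{12})BT\eta$. Since $F\ge2$, this is a contradiction.

Hence $k(R)=0$ and $A(R)$ is perfect. As $\gamma_R\le R\eta$, \eqref{eq:slack} shows that $y(R)$ is a $2R\eta$-certificate, with $a=q(R)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Both $P(r)$ and $X$ have $b_i$ arcs leaving each $i$. So $\Psi(r)$ is unchanged if a function of $i$ is subtracted from every term. Subtract $q_i(r)$ and cancel the arcs of $P(r)\cap X$. By Lemma \ref{lem:basic}(c), the terms of $P(r)\setminus X$ are at most $\gamma_r$. By Lemma \ref{lem:basic}(b), the terms of $X\setminus P(r)$ are nonnegative. This is the upper bound.

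The coefficient of $y_j(r-1)$ in $\Psi(r)$ is $b_j$ minus the number of proposals to $j$. If it is positive, then $j$ was open and $y_j(r-1)=z_j$. In all cases $y_j(r-1)\le z_j$. So replacing $y(r-1)$ by $z$ does not increase $\Psi(r)$. Using $w_{ij}-R\eta\le w_{ij}(r)\le w_{ij}$ and then \eqref{eq:cert}, we get
\[
\Psi(r)\ge-BR\eta+\sum_{P(r)\setminus X}(w_{ij}-a_i-z_j)-\sum_{X\setminus P(r)}(w_{ij}-a_i-z_j)\ge-5BR\eta .
\]

For the increments, recall that $A(r)$ is contained in both $P(r)$ and $P(r+1)$. Consider first the sum over $A(r)$ minus the sum over $X$. In it, $y_j$ has a nonzero coefficient only if $j$ is open after round $r$, and then $y_j(r)=y_j(r-1)=z_j$. So this part changes by exactly $-\eta|A(r)\setminus X|\ge-B\eta$.

The remaining terms belong to the $k(r)$ proposals rejected in round $r$ and the $k(r)$ new proposals of round $r+1$. Each $i$ has equally many of the two kinds, so we may subtract $q_i(r)$ from all these terms. With \eqref{eq:direct} this gives
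\begin{align*}
\Psi(r+1)-\Psi(r)\ge-B\eta&+\sum_{P(r+1)\setminus A(r)}\big(w_{ij}(r+1)-y_j(r)-q_i(r)\big)\\
&+\sum_{P(r)\setminus A(r)}\big(y_j(r-1)-m_{i\to j}(r)-\gamma_r\big).
\end{align*}
By Lemma \ref{lem:basic}(d), each term of the first sum is at least $\min\{\gamma_r,v_j(r)\}\ge0$. By Lemma \ref{lem:basic}(c), each term of the second sum is at least $-\gamma_r$. This proves the general estimate.

Now let round $r$ be $p$-quiet with $\gamma_r=p\eta$. Every $j$ in the first sum receives a new proposal in round $r+1$, so $v_j(r)\ge\gamma_r$ by Lemma \ref{lem:quiet}(i). Each term of the first sum is thus at least $\gamma_r$. Each term of the second sum is nonnegative by Lemma \ref{lem:quiet}(ii).
\end{proof}

\medskip\noindent{\bf Extension to Non-Perfect $\bb$-Matchings.}
Suppose the constraints are $\sum_jx_{ij}\le b_i$, with $1\le b_i\le\deg(i)$. Add $b_i$ loop arcs $(i,i)$ of weight zero at each vertex, each with its own messages. Every vertex $i$ then has more than $b_i$ incoming and more than $b_i$ outgoing arcs. If loops are ignored, \eqref{eq:fold} turns a perfect set into a feasible solution of half its weight. Conversely, a feasible solution lifts to a fractional perfect set, with its slack placed on the loops. The proofs above are unaffected by parallel edges in the double cover, and they use $y^*$ only for the statements involving $L$ or $\epsilon$. So for $\Gamma\ge W$, the iteration count, feasibility and cost bound of Theorem \ref{thm:main} hold for the non-perfect LP. For integer weights, $x^{(s)}$ is optimal once $2^s>4n\Gamma$.

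\medskip\noindent{\bf BP with Random Delays.}
We return to perfect $\bb$-matchings on simple graphs, where $B$ can be of order $n^2$. Random delays give a bound in which $B$ appears only inside a logarithm. Fix a number of stages $K\ge1$ and $0<\delta<1$, and now put
\[
\nu=\big\lceil n|E|^{1/4}\big\rceil,\qquad S=1+\big\lceil32\ln(BK/\delta)\big\rceil,\qquad T=2^{14}\nu S,\qquad R=ST .
\]
The \emph{deficit} of $i$ after round $r$ is $b_i$ minus the number of arcs of $A(r)$ leaving $i$. The deficits sum to $k(r)$.

The algorithm Delay-BP differs from Reinf-BP only in its schedule. Stage $s$ has $S$ phases of $T$ rounds, with $\eta=2^{1-s}\Gamma/R$ and the constant discount $\gamma_r=\gamma=R\eta$. In the first phase $d_i(r)=b_i$. At the start of each later phase, every unit of deficit goes to sleep and draws an independent uniform \emph{waking round} in that phase. The demand $d_i(r)$ is $b_i$ minus the number of units at $i$ that wake after round $r$. Lemmas \ref{lem:basic} and \ref{lem:quiet} apply to these demands.

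\begin{theorem}\label{thm:delay}
Assume that the LP \eqref{eq:lp} is feasible, that $\Gamma\ge\min\{L,W\}$, and that $s=K$ satisfies \eqref{eq:exact}. With probability at least $1-\delta$, the output $x^{(K)}$ of Delay-BP is an optimal solution. The number of iterations is $O\big(n|E|^{1/4}K\log^2(nK/\delta)\big)$, and hence $O\big(n^{3/2}K\log^2(nK/\delta)\big)$, for every $\bb$.
\end{theorem}

\begin{proof}
There are $2KR=2^{15}K\nu S^2$ iterations. Consider a stage whose caps $z$ satisfy \eqref{eq:cert} with $\sigma=4\gamma$, for some $X$ and $a$. We show that $k(R)=0$ with probability at least $1-\delta/K$. In that event $y(R)$ is a $2\gamma$-certificate for $A(R)$ by \eqref{eq:slack}, so the theorem follows from Lemma \ref{lem:cert} and a union bound.

\smallskip
\emph{Step 1: heights.} We adapt the layering argument of \cite{EvT75}. In round $r$, give $i^-$ the height $q_i(r)-a_i$ and $j^+$ the height $z_j-y_j(r)$. Heights never decrease. They are nonnegative, since by \eqref{eq:cert} at most $b_i$ of the initial replies to $i$ are less than $a_i$.

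Direct the edges of $X\setminus A(r)$ from $i^-$ to $j^+$, and those of $A(r)\setminus X$ from $j^+$ to $i^-$. By \eqref{eq:cert} and \eqref{eq:slack}, the height falls by at most $4\gamma$ along each directed edge. The outdegree minus the indegree of $i^-$ is the deficit of $i$. For $j^+$ this difference is zero unless $j$ is open, in which case $j^+$ has height zero.

For $\rho>0$, let $k'$ be the total deficit at heights above $4\gamma\rho$. Let $n_\ell$ count the nodes with height in $(4\gamma(\ell-1),4\gamma\ell]$. For each integer $0\le\ell\le\rho$, at least $k'$ edges leave the set of nodes above height $4\gamma\ell$. Since $G$ is simple, $n_\ell n_{\ell+1}\ge k'$, and so $n_\ell+n_{\ell+1}\ge2\sqrt{k'}$. Summing over $\ell$ gives $2\rho\sqrt{k'}\le4n$. Taking $\rho=4n/\sqrt k$, we conclude that in every round and for every $k\ge1$,
\begin{equation}\label{eq:height}
\textrm{the total deficit at heights above }H_k=16\gamma n/\sqrt k\textrm{ is at most }k/4 .
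\end{equation}

\emph{Step 2: the first phase.} Suppose $k=k(T)\ge1$. In this phase the deficit of a vertex is its number of rejected proposals. By \eqref{eq:height}, each round has at least $3k/4$ rejected arcs whose tail has height at most $H_k$. By Lemma \ref{lem:basic}(d) and (b), an arc $(i,j)$ rejected in round $r$ is not proposed again until $q_i$ reaches $q_i(r)+\gamma$. So each of the $2|E|$ arcs is counted at most $H_k/\gamma+1\le17n/\sqrt k$ times. Thus $3kT/4\le34n|E|/\sqrt k$, which gives $k\le|E|^{1/2}$.

\smallskip
\emph{Step 3: a later phase.} Condition on the history before the phase, number its rounds $1,\ldots,T$, and suppose it starts with $k\ge1$ units of deficit. By Step 2, $k\le n\sqrt k\le\nu$, so $H_k\le16\gamma\nu/k$. Put $p=\lceil128\nu S/k\rceil$. Then
\[
kp\le129\nu S,\qquad p+1\le T/8,\qquad p\eta\le\gamma,\qquad H_k/(p\eta)\le T/8 .
\]
Call $i$ \emph{calm} in round $r$ if some arc $(i,j)\notin A(r)$ has $w_{ij}(r+1)-y_j(r)<q_i(r)+p\eta$. If $i$ is not calm, then $u_i(r+1)\ge p\eta$ by Lemma \ref{lem:basic}(b). Let $I=\{r:p<r<T/2\}$, so that $|I|\ge3T/8$. If $i^-$ has height at most $H_k$ in round $T/2$, it follows that $i$ is calm in at least $T/4$ rounds of $I$.

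Call a unit \emph{good} if it wakes in a round $r+1$ such that $r\in I$ and its vertex is calm in round $r$. In expectation, $k/2$ units are still asleep after round $T/2$. Sleeping units count toward the current deficit, so by \eqref{eq:height} at most $k/4$ of them are above height $H_k$. Hence the expected number of pairs consisting of a unit and a round $r\in I$, with the unit asleep after round $r$ and its vertex calm in round $r$, is at least $kT/16$. Calmness in round $r$ is determined by the history up to round $r$. Given that history, a sleeping unit wakes in round $r+1$ with probability at least $1/T$. So the expected number of good units is at least $k/16$.

When a good unit at $i$ wakes in round $r+1$, vertex $i$ makes a new proposal $(i,j)$ whose reply is smallest among its arcs outside $A(r)$. Calmness and Lemma \ref{lem:basic}(d) give $v_j(r)<p\eta$. By Lemma \ref{lem:quiet}(i), round $r$ is not $p$-quiet. The rounds $r-p,\ldots,r+p$ lie in the phase, where no demand decreases, so $k(r+p)<k(r-p)$.

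Good units whose waking rounds are at least $2p$ apart therefore account for different drops of $k$. The expected number of pairs of units that wake less than $2p$ apart is at most $2k^2p/T\le k/32$. Discarding one unit from each such pair, we see that the phase lowers the total deficit by at least $k/32$ in expectation.

Applying this to the $S-1$ later phases gives $\mathbb E\,k(R)\le B(31/32)^{S-1}\le\delta/K$. Markov's inequality completes the proof.
\end{proof}

\end{document}
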